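# Smoothness and Dispersion Determine Which Spectral Graph Neural Networks Are Lipschitz in Diffusion Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral graph neural networks are known to transfer between graphs with similar diffusion flows if their filters are Laplace transforms. We replace this sufficient condition by a necessary and sufficient one. On undirected graphs, the best transferability constant of an arbitrary filter is comparable to the sum of two quantities: its operator smoothness within single frequency bands, and its dispersion across bands. Transfer in both directions adds one explicit decay term. The estimates do not depend on graph size, edge weights or spectral gaps, and the discrepancy between the flows may rise or fall with diffusion time. For directed graphs we prove a converse instead: the Laplace representation is necessary, and the known constant is exact. The undirected characterization extends to entire networks.

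## 1 Introduction

A graph neural network is usually deployed on graphs other than those it was trained on. One therefore wants its outputs to change little when a graph is replaced by a similar one. The quantitative form of this property, called transferability, is a Lipschitz estimate with respect to a distance between graphs.

Anonymous (n.d.), cited below as [LTF], measures similarity by the discrepancy $\eta(t)$ between the diffusion flows of two graphs at time $t$. Its main result, Theorem 4.4, concerns Laplace transform filters $\psi(\lambda)=\int e^{-t\lambda}d\nu(t)$, where $\nu$ is a finite measure. It bounds their transfer error by

$$\int \eta(t)\,d|\nu|(t)\;\le\;\|\nu\|\,\sup_t\eta(t).\tag{1}$$

Network estimates follow layer by layer. Koke et al. (2026) extend the approach to message passing, with the same integral as the error bound.

The estimate (1) does not apply to any nonzero compactly supported filter, because Laplace transforms are analytic. It also ignores cancellation in $\nu$. This leaves open which filters satisfy an estimate of this kind, and with what constant. Appendix A discusses further related work.

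**Contributions:** We answer both questions.

- On undirected graphs, we determine the optimal constant of every filter up to fixed factors, in both the monodirectional and the bidirectional setting (Theorem 4.3).
- On directed graphs, we show that the Laplace representation is necessary and that the constant supplied by (1) is exact (Theorem 4.4).
- We carry the undirected result to networks, with a converse (Theorem 4.7).

The undirected class is much larger than that of Laplace transforms. Even for the exponential basis of [LTF], the optimal constant can be exponentially smaller than the one in (1).

**Caveat:** Our results concern worst-case bounds that are linear in the diffusion discrepancy. Convergence without a rate requires less of a filter (Post, 2012). The time dependence of the discrepancy enters through a majorant satisfying the regularity condition (4). Our bidirectional setting is that of the network theorem of [LTF] and its proof: intertwiners are contractions, and both error terms of that theorem are counted.

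## 2 Background: Graphs, Filters and Networks

### 2.1 Graphs

Graphs are finite, with edge weights $A_{uv}\ge0$ and node weights $\mu_u>0$. Signals are real and carry the $\mu$-weighted Euclidean norm. Linear maps carry the operator norm. The Laplacian is

$$(Lx)_u=\mu_u^{-1}\sum_v A_{uv}(x_u-x_v).$$

On an undirected graph it is self-adjoint and positive semidefinite.

### 2.2 Filters

A filter is any function $\psi:[0,\infty)\to\mathbb R$. It acts on signals as $\psi(L)$.

Write $[T,X]=TX-XT$. The *operator Lipschitz seminorm* $\|\psi\|_{\mathrm{OL}(I)}$ on a closed interval $I$ is the least $C$ such that

$$\|[\psi(T),X]\|\le C\|[T,X]\|$$

for all symmetric matrices $T$ with spectrum in $I$ and all $X$. It dominates the ordinary Lipschitz constant. Our corollaries and examples use two standard facts (see Aleksandrov & Peller, 2016). For compact $I$ and $\psi\in C^2(I)$, there is an absolute constant $C$ with

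$$\|\psi\|_{\mathrm{OL}(I)}\le C\big(\sup_I|\psi'|+|I|\sup_I|\psi''|\big).\tag{2}$$

For a trigonometric polynomial $q$ of degree at most $n$, the operator Bernstein inequality states that $\|q\|_{\mathrm{OL}(\mathbb R)}\le n\|q\|_\infty$.

### 2.3 Networks

A $K$-layer network with basis filters $\psi_i$ maps a feature matrix $F=F^0$ to $\Phi(L,F)=F^K$ through

$$F^\ell=\rho\Big(\sum_i\psi_i(L)F^{\ell-1}W_i^\ell+\mathbf 1b_\ell^\top\Big).$$

The activation $\rho$ acts entrywise, is 1-Lipschitz and vanishes at zero. Feature matrices carry the $\mu$-weighted Frobenius norm.

## 3 How Close Are Two Graphs? Diffusion Profiles

Consider graphs $G,\tilde G$ with Laplacians $L,\tilde L$. Let the linear map $J$ send signals from $G$ to $\tilde G$, and let $\tilde J$ send them back.

**Definition 3.1.** The **monodirectional** and **bidirectional errors** of a filter $g$ are

$$\begin{aligned}E^\to(g)&=\|Jg(L)-g(\tilde L)J\|,\\ E^\leftrightarrow(g)&=\|g(L)-\tilde Jg(\tilde L)J\|+\|g(\tilde L)(J\tilde J-Id)\|.\end{aligned}\tag{3}$$

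In the first line $J$ is arbitrary. In the second we require $\|J\|,\|\tilde J\|\le1$. In either setting, put $e_t(\lambda)=e^{-t\lambda}$ and $\eta(t)=E(e_t)$.

The summands of $E^\leftrightarrow$ are the quantities $\delta_1,\delta_2$ of [LTF, Theorem 4.7]. The second vanishes for coarse-graining, where $J\tilde J=Id$.

The shape of $\eta$ depends on how the graphs differ. Deleting an edge from a large clique gives a hump, whereas coarse-graining gives a curve that starts at one and decays. To retain this information we compare $\eta$ with a reference shape.

**Definition 3.2.** A **profile** is a continuous function $w:(0,\infty)\to(0,\infty)$ such that, for some $c_0\ge1$, $0\le\gamma<1$ and $\kappa\ge0$,

$$w(t/u)\le c_0\max\{u^{-\gamma},u^\kappa\}\,w(t)\qquad(t,u>0).\tag{4}$$

The associated diffusion distance is $d_w=\sup_{t>0}\eta(t)/w(t)$.

The powers $t^{-\alpha}$ with $\alpha>-1$ are profiles. So are positive multiples, sums, minima and maxima of profiles. For $w\equiv1$ we recover the distance of [LTF], an operator norm version of that of Hammond et al. (2013).

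**Definition 3.3.** The **transferability constant** of $\psi$ over a class of graph pairs is the least $\Lambda\in[0,\infty]$ such that $E(\psi)\le\Lambda d_w$ whenever $d_w<\infty$. We write:

- $\Lambda_w^\to$ and $\Lambda_w^\leftrightarrow$ for all pairs of undirected graphs in the two settings;
- $\Lambda_w^=$ for undirected graphs on a common node set, with unit node weights and $J=Id$;
- $\Lambda_w^{\rm dir}$ for the monodirectional setting on directed graphs whose Laplacians are diagonalizable with real spectrum.

The last restriction ensures that $\psi(L)$ is defined without assuming analyticity. Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $c_0,\gamma,\kappa$.

## 4 Characterizing Transferability between Similar Graphs

### 4.1 Smoothness and Dispersion

Diffusion at time $t$ resolves frequencies near $1/t$. Accordingly, we measure local smoothness and decay by

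$$\mathrm{Loc}_w(\psi)=\sup_{\lambda>0}\lambda\,w(1/\lambda)\,\|\psi\|_{\mathrm{OL}([\lambda,4\lambda])},\qquad \mathrm{Tail}_w(\psi)=\sup_{\lambda\ge0}|\psi(\lambda)|\inf_{t>0}e^{t\lambda}w(t).$$

Interactions between distant frequencies require a third quantity.

**Definition 4.1.** Let $g\in\mathbb R^n$. Starting from $\{1,\dots,n\}$, repeatedly split each interval of $m\ge2$ indices into its first $\lceil m/2\rceil$ and last $\lfloor m/2\rfloor$ elements. Call all intervals that occur *blocks*. The **dispersion** of $g$ is

$$\operatorname{disp}(g)=\sum_{\text{blocks }I}|I|\cdot\operatorname{sd}_I(g),$$

where $\operatorname{sd}_I$ is the standard deviation under the uniform distribution on $I$.

**Definition 4.2.** For a list $0\le\lambda_1\le\dots\le\lambda_N$, set

$$\omega_j=\inf\{w(1/x):\lambda_j<x<\lambda_{j+1}\},\qquad\inf\varnothing=\infty.$$

Given $s>0$, cut the list between $j$ and $j+1$ whenever $\omega_j\le s$. Call the pieces *$s$-runs*. Let $\mathcal D(s)$ be the sum of $\operatorname{disp}\big((\psi(\lambda_k))_{k\in R}\big)$ over all $s$-runs $R$. The **dispersion of the filter** is

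$$\Gamma_w(\psi)=\sup_{\text{lists}}\frac1N\int_0^\infty\mathcal D(s)\,ds.$$

For $w\equiv1$ this is the supremum of $N^{-1}\operatorname{disp}(\psi(\lambda_1),\dots,\psi(\lambda_N))$.

### 4.2 Single Filter Transferability

Our main result is proved in Appendices B and C.

**Theorem 4.3 (Undirected graphs).** *For every profile $w$ and every filter $\psi$:*

- *In the monodirectional setting,*
$$\Lambda_w^\to(\psi)\asymp\Lambda_w^=(\psi)\asymp\mathrm{Loc}_w(\psi)+\Gamma_w(\psi).$$
- *In the bidirectional setting,*
$$\Lambda_w^\leftrightarrow(\psi)\asymp\mathrm{Loc}_w(\psi)+\Gamma_w(\psi)+\mathrm{Tail}_w(\psi).$$

*In particular, each constant is finite if and only if the corresponding right-hand side is finite.*

For the Laplace transform of a finite measure $\nu$ on $(0,\infty)$, the argument behind (1) bounds these constants by $\int w\,d|\nu|$. Since Theorem 4.3 is two-sided, its bound is never worse than this by more than a fixed factor.

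On directed graphs no improvement is possible, as Appendix D shows.

**Theorem 4.4 (Directed graphs).** *Let $w$ be a profile and let $\psi$ be continuous on $[0,\infty)$. Then $\Lambda_w^{\rm dir}(\psi)<\infty$ if and only if there is a real Radon measure $\nu$ on $(0,\infty)$ with $\int w\,d|\nu|<\infty$ and*

$$\psi(\lambda)-\psi(\lambda')=\int(e^{-t\lambda}-e^{-t\lambda'})\,d\nu(t)\qquad(\lambda,\lambda'>0).\tag{5}$$

*This measure is unique, and*

$$\Lambda_w^{\rm dir}(\psi)=\int w\,d|\nu|.$$

*The constant is unchanged if one allows only acyclic graphs with unit node weights and $J=Id$.*

For $w\equiv1$, these are exactly the real Laplace transform filters of [LTF]. The additive constant left free by (5) corresponds to an atom at $t=0$.

The next two corollaries, proved in Appendix E, make Theorem 4.3 easier to apply. The first uses the modulus of variation of Chanturiya (1974):

$$v_\psi(n)=\sup\Big\{\sum_{i=1}^n|\psi(b_i)-\psi(a_i)|:0\le a_1\le b_1\le a_2\le\dots\le b_n\Big\}.$$

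**Corollary 4.5.** *(a) If $\psi$ is continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$, then*

$$\Lambda_w^\to(\psi)\lesssim\sup_{\lambda>0}w(1/\lambda)\big(\lambda|\psi'(\lambda)|+\lambda^2|\psi''(\lambda)|\big)+\int_0^\infty w(1/\lambda)|\psi'(\lambda)|\,d\lambda.$$

*(b) For every filter,*

$$\tfrac12\sup_{j\ge0}\,(j+1)2^{-j}v_\psi(2^j)\le\Gamma_1(\psi)\le\sum_{j\ge0}2^{-j}v_\psi(2^j).$$

**Corollary 4.6.** *Let $w(t)=t^{-\alpha}$ with $\alpha>0$, and put $m_k=2^{\alpha k}\sup_{[2^k,2^{k+1})}|\psi|$. Then, with constants depending only on $\alpha$,*

$$\Lambda_w^\leftrightarrow(\psi)\asymp\sup_{\lambda>0}\lambda^{1+\alpha}\|\psi\|_{\mathrm{OL}([\lambda,4\lambda])}+\Big(\sum_{k\in\mathbb Z}m_k^2\Big)^{1/2}.$$

### 4.3 The Network Level

Write $\mathcal N_w^\to=\mathrm{Loc}_w+\Gamma_w$ and $\mathcal N_w^\leftrightarrow=\mathcal N_w^\to+\mathrm{Tail}_w$. The following theorem is proved in Appendix F.

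**Theorem 4.7.** *Consider a $K$-layer network on two undirected graphs. Suppose that $\|\psi_i\|_\infty\le C$, that $\sum_i\|W_i^\ell\|\le W$ with $CW>1$, and that the bias matrices have norm at most $B$ on both graphs. Put*

$$M=KC^{K-1}W^K\Big(\|F\|+\frac B{CW-1}\Big).$$

- *If $J$ commutes with $\rho$, and $J\mathbf 1=\mathbf 1$ when biases are present, then*
$$\|J\Phi(L,F)-\Phi(\tilde L,JF)\|\lesssim M\,d_w\max_i\mathcal N_w^\to(\psi_i).$$
- *In the bidirectional setting, if $\tilde J$ has these two properties, then*
$$\|\Phi(L,F)-\tilde J\Phi(\tilde L,JF)\|\lesssim M\,d_w\max_i\mathcal N_w^\leftrightarrow(\psi_i).$$

*Conversely, for each $i$ there is a one-layer ReLU network with weights in $\{0,\pm1\}$ for which the worst ratio of error to $d_w\|F\|$ is $\gtrsim\mathcal N_w^\to(\psi_i)$ in the first setting and $\gtrsim\mathcal N_w^\leftrightarrow(\psi_i)$ in the second.*

## 5 Example Settings

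### 5.1 Band-Pass Filters

Let $\psi\ne0$ be $C^2$ with compact support in $(0,\infty)$. By Corollary 4.5 and Theorem 4.3, both undirected constants are finite for every profile. The representation (5) would make $\psi$ analytic, so $\Lambda_w^{\rm dir}(\psi)=\infty$.

### 5.2 An Exponential Gain for the Exponential Basis

Let $\psi(\lambda)=\sum_{k=0}^nc_ke^{-k\lambda}$, as in [LTF, Example 4.2], and let $w\equiv1$. Put $\theta(\lambda)=2\arccos(e^{-\lambda/2})$. Since $\theta'=(e^\lambda-1)^{-1/2}$, Corollary 4.5(a) gives $\Lambda_1^\to(\theta)\lesssim1$.

Because $e^{-\lambda}=(1+\cos\theta)/2$, we have $\psi=q\circ\theta$ for a trigonometric polynomial $q$ of degree at most $n$ with $\|q\|_\infty=\|\psi\|_\infty$. The operator Bernstein inequality gives $E^\to(\psi)\le n\|\psi\|_\infty E^\to(\theta)$. Hence

$$\Lambda_1^\to(\psi)\lesssim n\|\psi\|_\infty,\qquad\text{whereas}\qquad\Lambda_1^{\rm dir}(\psi)=\sum_{k\ge1}|c_k|.$$

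For the Chebyshev filter $\psi=\mathsf T_n(2e^{-\lambda}-1)$ we have $\|\psi\|_\infty=1$. Evaluating $\sum c_kz^k$ at $z=-1$ and $z=0$ shows that

$$\sum_{k\ge1}|c_k|\ge|\mathsf T_n(-3)|-1\ge\tfrac12(3+2\sqrt2)^n-1.$$

Thus the constant in (1) is exponential in $n$, while the optimal undirected constant is at most linear.

### 5.3 Smoothness Alone Is Insufficient

Let $\psi_b(\lambda)=\sin x/(\log x)^b$, where $x=\log(e^e+\lambda)$ and $b\ge0$. By (2), $\mathrm{Loc}_1(\psi_b)<\infty$.

With constants depending on $b$, we have $v_{\psi_b}(n)\asymp n/\log^b(n+1)$. For the lower bound, use the $x$-intervals $[\pi i,\pi i+\pi/2]$ with $1\le i\le n$. For the upper bound, use total variation on $x\le e+\sqrt n$ and the supremum of $|\psi_b|$ beyond that point.

Corollary 4.5(b) shows that $\Lambda_1^\to(\psi_b)$ is finite for $b>1$, although these filters have infinite total variation. For $0<b<1$ it is infinite, although the filters are smooth and vanish at infinity.

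### 5.4 Discrepancies That Decay in Time

Let $w(t)=t^{-\alpha}$ with $\alpha>0$. A Laplace transform filter satisfies

$$\sum_km_k\le\int\sum_k2^{\alpha k}e^{-2^kt}\,d|\nu|(t)\lesssim\int t^{-\alpha}d|\nu|(t).$$

So (1) yields a finite constant only if $(m_k)$ is summable. By Corollary 4.6, the correct decay condition is square summability. The filter $(1+\lambda)^{-\alpha}/\log(e+\lambda)$ has finite $\Lambda_w^\leftrightarrow$ and separates the two conditions.

## 6 Conclusion

Edge directions decide which filters are Lipschitz in diffusion distance. On directed graphs the Laplace representation is forced, and (1) gives the exact constant. On undirected graphs the constant is determined by local smoothness, dispersion and, for bidirectional transfer, decay. We have not treated intermediate classes such as balanced directed graphs.

## References

A. B. Aleksandrov, S. Janson, V. V. Peller and R. Rochberg. An interesting class of operators with unusual Schatten–von Neumann behavior. arXiv:math/0103028, 2001.

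A. B. Aleksandrov and V. V. Peller. Operator Lipschitz functions. *Russian Mathematical Surveys* 71, 2016. arXiv:1611.01593.

Anonymous [LTF]. Laplace-transform-filters render spectral graph neural networks transferable. Manuscript under double-blind review, n.d.

Z. A. Chanturiya. The modulus of variation of a function and its application in the theory of Fourier series. *Doklady Akademii Nauk SSSR* 214, 1974.

C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis* 7, 1970.

K. Devriendt, R. Lambiotte and P. Van Mieghem. Constructing Laplacian matrices with Soules vectors: inverse eigenvalue problem and applications. arXiv:1909.11282, 2019.

S. Fallat, H. Gupta and J. C.-H. Lin. Inverse eigenvalue problem for Laplacian matrices of a graph. arXiv:2411.00292, 2024.

F. Gama, J. Bruna and A. Ribeiro. Stability properties of graph neural networks. *IEEE Transactions on Signal Processing* 68, 2020.

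D. K. Hammond, Y. Gur and C. R. Johnson. Graph diffusion distance: a difference measure for weighted graphs based on the graph Laplacian exponential kernel. *IEEE GlobalSIP*, 2013.

C. Koke, Y. Shen, A. Saroha, M. Eisenberger, B. Rieck, M. Bronstein and D. Cremers. Graph neural networks are not continuous across graph resolutions. *ICML*, 2026. arXiv:2605.31315.

M. Langer, J. Reiffenstein and H. Woracek. Eigenvalue distribution of canonical systems: trace class and sparse spectrum. Preprint, 2024.

R. Levie, E. Isufi and G. Kutyniok. On the transferability of spectral graph filters. arXiv:1901.10524, 2019.

O. Post. *Spectral Analysis on Graph-like Spaces*. Lecture Notes in Mathematics 2039, Springer, 2012.

## A Further Discussion of Earlier Work

**Laplace transform propagation ([LTF]; Koke et al., 2026):** These are the closest works. The two transfer settings, the sufficiency argument in Theorem 4.4 and the recursion in Appendix F come from [LTF]. Its Corollary 4.5 gives a convergence criterion within the class of Laplace transforms. Theorem 4.3 makes no prior assumption on the filter.

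**Perturbations of the Laplacian (Levie et al., 2019; Gama et al., 2020):** These works give sufficient conditions for stability under additive or relative perturbations of the graph operator, rather than under closeness of diffusion flows.

**Quasi-unitary equivalence (Post, 2012):** This theory yields convergence for continuous functions with a limit at infinity. Identities such as those in Appendix C.3 are standard there.

**Operator Lipschitz functions (Aleksandrov & Peller, 2016):** We borrow the block matrix and infinitesimal rotation devices that relate differences to commutators. The estimate (9) is the usual separated-spectrum argument (Davis & Kahan, 1970). Realizing a prescribed spectrum by a weighted graph is also known (Devriendt et al., 2019; Fallat et al., 2024).

**Kernels $\varphi(\max\{x,y\})$ (Aleksandrov et al., 2001):** Lemma B.1 is a trace norm estimate for a matrix closely related to these kernels. Aleksandrov et al. give a sufficient trace class condition through mean-square oscillation, and study the associated Schur multipliers. Related trace class criteria for canonical systems appear in Langer et al. (2024). The bisection in part (a) of the lemma is the Rademacher–Menshov device. We prove the lemma in full as a tool and claim no priority for it.

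## B Dispersion and Spectral Cuts

### B.1 A Matrix Lemma

The $j$-th *corner* of a square matrix $y$ is the submatrix $(y_{kl})_{k\le j<l}$. Put

$$S(g,y)=\sum_{k<l}(g_k-g_l)y_{kl}.$$

**Lemma B.1.** *Let $g\in\mathbb R^n$.*

*(a) If every corner of $y$ has norm at most one, then $|S(g,y)|\le\operatorname{disp}(g)$.*

*(b) Some strictly upper triangular $y$ with this property satisfies $S(g,y)\ge\operatorname{disp}(g)/36$.*

*Proof.* For an interval $I$, let $h_I$ equal $g$ minus its mean over $I$ on $I$, and zero elsewhere. Put $a(I)=|I|^{1/2}\|h_I\|=|I|\operatorname{sd}_I(g)$.

(a) Each pair $k<l$ is separated by the split $I=I_-\cup I_+$ of exactly one block. The submatrix of $y$ on $I_-\times I_+$ lies in a corner. Writing $g_k-g_l=h_I(k)-h_I(l)$, we bound the contribution of these pairs by

$$\|h_I\mathbf 1_{I_-}\|\,|I_+|^{1/2}+|I_-|^{1/2}\|h_I\mathbf 1_{I_+}\|\le a(I).$$

Summing over blocks proves (a).

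(b) Let $\Delta_{kl}=(g_k-g_l)\mathbf 1_{k<l}$. Denote its singular values, continued by zeros, by $s_1\ge s_2\ge\cdots$, and their sum by $\|\Delta\|_1$. Choose an orthogonal matrix $Z$ with $\sum\Delta_{kl}Z_{kl}=\|\Delta\|_1$, and let $y$ be its strictly upper triangular part. The corners of $y$ are submatrices of $Z$, and $S(g,y)=\|\Delta\|_1$. It remains to show that $\operatorname{disp}(g)\le36\|\Delta\|_1$.

Let $\tau_r$ be the geometric mean of the first $r$ terms of $s_1,s_1,s_2,s_2,\dots$. The sequence $(\tau_r)$ is nonincreasing, and Carleman's inequality gives $\sum_r\tau_r\le2e\|\Delta\|_1$.

*Claim: if $r\ge1$ and $I_0<\dots<I_r$ are disjoint intervals with all $a(I_i)>\varepsilon>0$, then $\tau_r>\varepsilon$.*

Reversing $g$ does not change the singular values of $\Delta$, so assume $|I_r|\ge|I_0|$. For $0\le i<r$, set

$$p_i=h_{I_i}/\|h_{I_i}\|,\qquad q_i=|I_{i+1}|^{-1/2}\mathbf 1_{I_{i+1}}.$$

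Both systems are orthonormal. Since $p_i$ has sum zero and $\Delta$ is upper triangular,

$$p_i^\top\Delta q_i=\|h_{I_i}\|\,|I_{i+1}|^{1/2},\qquad p_i^\top\Delta q_j=0\quad(j\le i-2).$$

The matrix $(p_i^\top\Delta q_j)$ is therefore triangular when restricted to even indices, and also when restricted to odd indices. An $m\times m$ compression of $\Delta$ has determinant at most $s_1\cdots s_m$ in modulus. Multiplying the two determinants gives

$$\tau_r^r\ge\prod_{i<r}\|h_{I_i}\|\,|I_{i+1}|^{1/2}=\Big(\frac{|I_r|}{|I_0|}\Big)^{1/2}\prod_{i<r}a(I_i)>\varepsilon^r.$$

This proves the claim.

Put $\vartheta=\sqrt{2/3}$. Blocks $I'\subsetneq I$ satisfy $|I'|\le\frac23|I|$ and $\|h_{I'}\|\le\|h_I\|$, so $a(I')\le\vartheta a(I)$. Hence the blocks with $\vartheta a(I)\le\varepsilon<a(I)$ are pairwise disjoint. The largest value of $a$ is $a(\{1,\dots,n\})$, which equals the Frobenius norm of $\Delta$ and is at most $\|\Delta\|_1$. By the claim, the number of these blocks is at most

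$$\mathbf 1_{\varepsilon<\|\Delta\|_1}+\#\{r:\tau_r>\varepsilon\}.$$

Integration over $\varepsilon>0$ yields $(1-\vartheta)\operatorname{disp}(g)\le(1+2e)\|\Delta\|_1$. Finally, $(1+2e)/(1-\vartheta)<36$. ∎

### B.2 Commutators with Prescribed Cuts

From now on, $T$ denotes a positive semidefinite operator on a finite-dimensional real Hilbert space. Write $P_I$ for its spectral projection onto $I$, and set $P_x=P_{[0,x]}$ and $Q_k=P_{[2^k,2^{k+1})}$. Note that

$$\|[P_x,Y]\|=\max\{\|P_xY(Id-P_x)\|,\ \|(Id-P_x)YP_x\|\}.$$

Call $(T,Y)$ *tame* if $\|[P_x,Y]\|\le w(1/x)$ for all $x>0$. By right-continuity it suffices to check this outside the spectrum of $T$. Let $\Lambda^{\rm cut}$ be the supremum of $\|[\psi(T),Y]\|$ over tame pairs.

**Proposition B.2.** $\ \Gamma_w(\psi)/36\le\Lambda^{\rm cut}\le36\,\Gamma_w(\psi)$.

*Proof. Lower bound.* Fix a list, and put $T=\operatorname{diag}(\lambda_k)$ and $g_k=\psi(\lambda_k)$. For each interval of indices, fix a matrix as in Lemma B.1(b), taking zero if $g$ is constant there. Let $Y_s$ be the direct sum of these matrices over the $s$-runs. It is a step function of $s$ that vanishes for large $s$. Set $Y=\int_0^\infty Y_s\,ds$.

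The $j$-th corner of $Y_s$ has norm at most one and vanishes for $s\ge\omega_j$. For $\lambda_j<x<\lambda_{j+1}$, it follows that $\|[P_x,Y]\|\le\omega_j\le w(1/x)$. Thus $(T,Y)$ is tame. Testing against the constant unit vector gives

$$\|[\psi(T),Y]\|\ge\frac{S(g,Y)}N\ge\frac1{36N}\int_0^\infty\mathcal D(s)\,ds.$$

*Upper bound.* Fix a tame pair and unit vectors $u,v$. Let $x_i$ be the distinct eigenvalues of $T$, with eigenprojections $\Pi_i$. Choose positive integers $n_i$ with sum $N$ such that

$$n_i/N\ge(\|\Pi_iu\|^2+\|\Pi_iv\|^2)/3.$$

This is possible because the right-hand sides sum to $2/3$. Form the ordered list containing each $x_i$ exactly $n_i$ times, and put $g_k=\psi(\lambda_k)$.

Define maps $U,V$ on $\mathbb R^N$ by sending the $k$-th basis vector, where $\lambda_k=x_i$, to $\sqrt N\,\Pi_iu/n_i$ and $\sqrt N\,\Pi_iv/n_i$ respectively. Orthogonality and Cauchy–Schwarz give $\|U\|,\|V\|\le\sqrt3$. For $y=U^*YV$, the $j$-th corners of $y$ and $y^\top$ therefore have norm at most $3\omega_j$. Moreover,

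$$N\langle[\psi(T),Y]v,u\rangle=S(g,y)-S(g,y^\top).\tag{6}$$

Let $y^{(s)}$ retain the entries $y_{kl}$ for which $k<l$ lie in the same $s$-run but in different $2s$-runs. Consider its restriction to an $s$-run, and the corner of that restriction at $j$. Let $\{a,\dots,b\}$ be the $2s$-run containing $j$. The retained entries of this corner form two rectangles within the $s$-run:

$$\{k<a,\ l>j\}\qquad\text{and}\qquad\{a\le k\le j,\ l>b\}.$$

When nonempty, these lie in the corners of $y$ at $a-1$ and at $b$ respectively, where $\omega\le2s$. Each has norm at most $6s$. Applying Lemma B.1(a) on every $s$-run gives

$$|S(g,y^{(s)})|\le12s\,\mathcal D(s).$$

For $k<l$, put $\omega_{kl}=\min_{k\le j<l}\omega_j$. The entry $(k,l)$ is retained exactly when $\omega_{kl}/2\le s<\omega_{kl}$. If $\omega_{kl}=0$ then $y_{kl}=0$, and if $\omega_{kl}=\infty$ then $g_k=g_l$. Consequently,

$$|S(g,y)|=\frac1{\log2}\Big|\int_0^\infty S(g,y^{(s)})\frac{ds}s\Big|\le18\int_0^\infty\mathcal D(s)\,ds\le18N\,\Gamma_w(\psi).$$

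The same holds for $y^\top$, and (6) finishes the proof. ∎

## C Proof of Theorem 4.3

Let $\Lambda^{\rm com}$ be the supremum of $\|[\psi(T),X]\|$ over all pairs with

$$\|[e^{-tT},X]\|\le w(t)\qquad(t>0).\tag{7}$$

Taking $T=T_1\oplus T_2$ and an operator with a single off-diagonal block $Z$ shows that

$$\|\psi(T_1)Z-Z\psi(T_2)\|\le\Lambda^{\rm com}\sup_{t>0}\frac{\|e^{-tT_1}Z-Ze^{-tT_2}\|}{w(t)}.\tag{8}$$

In particular, $\Lambda_w^=\le\Lambda_w^\to\le\Lambda^{\rm com}$. The monodirectional statement then follows from Proposition B.2 and the next two lemmas.

### C.1 Separating Near and Distant Frequencies

**Lemma C.1.** $\ \Lambda^{\rm com}\asymp\mathrm{Loc}_w(\psi)+\Lambda^{\rm cut}$.

*Proof. Upper bound.* Assume (7), and write

$$X=X_{\rm near}+Y,\qquad X_{\rm near}=\sum_{|k-l|\le1}Q_kXQ_l.$$

Consider a summand $Z=Q_kXQ_l$. Put $\lambda=2^{\min(k,l)}$ and $H=e^{-T/\lambda}$. On the range of $P_{[\lambda,4\lambda]}$ we have $\|Id-H\|\le1-e^{-4}$ and $T=\lambda\sum_{n\ge1}(Id-H)^n/n$. Hence

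$$\|[T,Z]\|\le\lambda\sum_{n\ge1}(1-e^{-4})^{n-1}\|[H,Z]\|\le e^4\lambda\,w(1/\lambda).$$

It follows that $\|[\psi(T),Z]\|\le e^4\mathrm{Loc}_w(\psi)$. For fixed $k-l$, the summands have mutually orthogonal ranges, and so do their adjoints. Thus

$$\|[\psi(T),X_{\rm near}]\|\le3e^4\,\mathrm{Loc}_w(\psi).$$

Next take any $\lambda>0$, again with $H=e^{-T/\lambda}$, and let $Z=P_{[0,\lambda]}XP_{[2\lambda,\infty)}$. Then $\|HZ\|\ge e^{-1}\|Z\|$ and $\|ZH\|\le e^{-2}\|Z\|$. By (7),

$$\|P_{[0,\lambda]}XP_{[2\lambda,\infty)}\|\le5\,w(1/\lambda).\tag{9}$$

For $2^k\le x<2^{k+1}$,

$$P_xY(Id-P_x)=P_{[0,2^{k-1})}XP_{(x,\infty)}+Q_{k-1}XP_{[2^{k+1},\infty)}+P_{[2^k,x]}XP_{[2^{k+2},\infty)}.$$

Apply (9) to the three terms with $\lambda=2^{k-1}$, $2^k$ and $x$. These values lie in $[x/4,x]$, so (4) bounds the sum by a constant times $w(1/x)$. The opposite corner is handled by applying the argument to $X^*$. Thus a fixed multiple of $Y$ is tame, and $\|[\psi(T),Y]\|\lesssim\Lambda^{\rm cut}$.

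*Lower bound.* We have $e^{-tT}=\int_0^\infty te^{-tx}P_x\,dx$. For a tame pair, (4) and $\gamma<1$ give

$$\|[e^{-tT},Y]\|\le\int_0^\infty e^{-u}w(t/u)\,du\lesssim w(t).$$

Hence $\Lambda^{\rm cut}\lesssim\Lambda^{\rm com}$.

Now let $T$ have spectrum in $[\lambda,4\lambda]$. Duhamel's formula gives $\|[e^{-tT},X]\|\le te^{-t\lambda}\|[T,X]\|$. By (4) with $u=t\lambda$,

$$\frac{te^{-t\lambda}}{w(t)}\le\frac{c_0\,ue^{-u}\max\{u^{-\gamma},u^\kappa\}}{\lambda w(1/\lambda)}\lesssim\frac1{\lambda w(1/\lambda)}.$$

Therefore $\lambda w(1/\lambda)\|[\psi(T),X]\|\lesssim\Lambda^{\rm com}\|[T,X]\|$ for all $X$. This says that $\mathrm{Loc}_w(\psi)\lesssim\Lambda^{\rm com}$. ∎

### C.2 Realizing Commutators by Graphs

**Lemma C.2.** $\ \Lambda^{\rm com}\le3\Lambda_w^=$.

*Proof.* Let $(T,X)$ satisfy (7).

*Step 1: $T$ is positive definite.* Replacing $T$ by $T\oplus T$ and $X$ by $\begin{pmatrix}0&X\\-X^*&0\end{pmatrix}$ preserves all commutator norms involved. We may therefore assume $X^*=-X$.

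Let $0<\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $T$, and put $\lambda_0=0$. In $\mathbb R^{n+1}$, let $R_r$ be the orthogonal projection onto the vectors of sum zero supported on the first $r$ coordinates. These projections are nested. Hence

$$L=\sum_{i=1}^n(\lambda_i-\lambda_{i-1})R_{n+2-i}$$

annihilates $\mathbf 1$ and has eigenvalues $\lambda_1,\dots,\lambda_n$ on $\mathbf 1^\perp$. Its off-diagonal entries are at most $-\lambda_1/(n+1)$, so it is the Laplacian of a complete graph with positive edge weights.

Identify $T$ isometrically with $L|_{\mathbf 1^\perp}$, and set $X\mathbf 1=0$. For small $\varepsilon>0$, the matrix $L_\varepsilon=e^{\varepsilon X}Le^{-\varepsilon X}$ is symmetric, annihilates $\mathbf 1$ and has negative off-diagonal entries. It is thus a graph Laplacian as well. For every $g$,

$$g(L_\varepsilon)-g(L)=\int_0^\varepsilon e^{rX}[X,g(L)]e^{-rX}\,dr.$$

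Taking $g=e_t$ shows that this graph pair has $d_w\le\varepsilon$. Taking $g=\psi$, dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $\|[\psi(T),X]\|\le\Lambda_w^=$.

*Step 2: general $T\ne0$.* Write $T=0\oplus T_+$ with $T_+$ positive definite, and let $a$ be the least eigenvalue of $T_+$. By Step 1, the block diagonal part of $[\psi(T),X]$ has norm at most $\Lambda_w^=$.

Let $Z$ be the block of $X$ mapping $(\ker T)^\perp$ to $\ker T$. By (7), $\|Z(Id-e^{-tT_+})\|\le w(t)$. For $\lambda\ge a$, both $e^{-ta}-e^{-t\lambda}$ and $1-e^{-ta}$ lie in $[0,1-e^{-t\lambda}]$. Hence

$$\|Z(e^{-ta}Id-e^{-tT_+})\|\le w(t),\qquad\|Z\|(1-e^{-ta})\le w(t).$$

By the first inequality, Step 1 applied to $a\,Id\oplus T_+$ gives $\|Z(\psi(a)Id-\psi(T_+))\|\le\Lambda_w^=$.

The two-node graphs with edge weights $0$ and $a/2$ have $E^\to(g)=|g(0)-g(a)|$. The second inequality therefore gives $\|Z\|\,|\psi(0)-\psi(a)|\le\Lambda_w^=$.

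So this off-diagonal block of $[\psi(T),X]$ has norm at most $2\Lambda_w^=$. The same holds for the other block, by taking adjoints. The norm of the off-diagonal part is the larger of these two norms, and the lemma follows. ∎

### C.3 The Bidirectional Setting

*Upper bound.* We first show that

$$\|e^{-tT}Z\|\le w(t)\ \text{ for all }t>0\quad\Longrightarrow\quad\|\psi(T)Z\|\le\Lambda^{\rm com}+\mathrm{Tail}_w(\psi).\tag{10}$$

Put $b=\|T\|$. For $0\le\lambda\le b$, both $e^{-t\lambda}-e^{-tb}$ and $e^{-tb}$ lie in $[0,e^{-t\lambda}]$. Thus $\|e^{-tT}Z-Ze^{-tb}\|\le w(t)$ and $\|Z\|\le e^{tb}w(t)$. The first inequality and (8) give $\|\psi(T)Z-\psi(b)Z\|\le\Lambda^{\rm com}$. The second gives $|\psi(b)|\,\|Z\|\le\mathrm{Tail}_w(\psi)$. This proves (10).

For every $g$ we have the identities

$$g(L)\tilde J-\tilde Jg(\tilde L)=\big(g(L)-\tilde Jg(\tilde L)J\big)\tilde J+\tilde Jg(\tilde L)(J\tilde J-Id),\tag{11}$$

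$$g(L)-\tilde Jg(\tilde L)J=g(L)(Id-\tilde JJ)+\big(g(L)\tilde J-\tilde Jg(\tilde L)\big)J.\tag{12}$$

Taking $g=e_t$ in (11), (12) and (3) yields

$$\|e^{-tL}\tilde J-\tilde Je^{-t\tilde L}\|\le\eta(t),\qquad\|e^{-tL}(Id-\tilde JJ)\|\le2\eta(t),\qquad\|e^{-t\tilde L}(J\tilde J-Id)\|\le\eta(t).$$

Apply (8) to the first estimate and (10) to the other two. Using (12) with $g=\psi$, we obtain

$$E^\leftrightarrow(\psi)\le\big(4\Lambda^{\rm com}+3\,\mathrm{Tail}_w(\psi)\big)d_w.$$

*Lower bound.* The choice $J=\tilde J=Id$ gives $\Lambda_w^\leftrightarrow\ge\Lambda_w^=$.

Next, let $G$ consist of two unit-weight nodes joined with weight $\lambda/2$, and let $\tilde G$ be one node of weight two. Let $J$ average and let $\tilde J$ copy. Both are contractions, $J\tilde J=Id$, and $E^\leftrightarrow(g)=|g(\lambda)|$. Here $1/d_w=\inf_te^{t\lambda}w(t)$. Varying $\lambda\ge0$ gives $\Lambda_w^\leftrightarrow\ge\mathrm{Tail}_w(\psi)$. This completes the proof of Theorem 4.3. ∎

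## D Proof of Theorem 4.4

Taking $u=t$ in (4) gives

$$1/w(t)\le c_0\max\{t^{-\gamma},t^\kappa\}/w(1).\tag{13}$$

Let $\sigma=\sum_{i=1}^nc_i\delta_{\lambda_i}$ have total mass zero, with distinct $\lambda_i>0$. Write $\sigma(g)=\sum c_ig(\lambda_i)$. The function $\sigma(e_t)$ is $O(t)$ at zero and decays exponentially at infinity. By (13), $\phi_\sigma(t)=\sigma(e_t)/w(t)$ belongs to $C_0((0,\infty))$.

*Necessity.* Suppose the transferability constant $\Lambda$ over acyclic graphs with unit node weights and $J=Id$ is finite. We claim that

$$|\sigma(\psi)|\le\Lambda\|\phi_\sigma\|_\infty.\tag{14}$$

Build a graph with a node $\mathsf s$, a node $\mathsf o$, and $m$ nodes of type $i$ for each $i<n$. For $v$ of type $i$, set

$$A_{\mathsf sv}=r_i/m,\qquad A_{v\mathsf o}=\lambda_i,\qquad A_{\mathsf{so}}=\lambda_n-\sum_{i<n}r_i,$$

where $r_i>0$ and $\sum r_i<\lambda_n$. There are no other edges. The Laplacian has the eigenbasis

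$$\mathbf 1,\qquad\mathbf 1_{\{\mathsf s\}},\qquad\mathbf 1_{\{v\}}+\frac{r_i}{m(\lambda_n-\lambda_i)}\mathbf 1_{\{\mathsf s\}},$$

with eigenvalues $0$, $\lambda_n$ and $\lambda_i$ respectively. Consequently,

$$g(L)\mathbf 1_{\{v\}}=g(\lambda_i)\mathbf 1_{\{v\}}+\frac{r_i\,(g(\lambda_i)-g(\lambda_n))}{m(\lambda_n-\lambda_i)}\mathbf 1_{\{\mathsf s\}}.$$

Let $L$ correspond to $r_i=\lambda_n/n$. Let $\tilde L$ correspond to $\tilde r_i=r_i+\varepsilon c_i(\lambda_n-\lambda_i)$, with $\varepsilon>0$ small enough that all these edge weights remain positive.

The matrix $g(L)-g(\tilde L)$ has zero row sums and a zero $\mathsf s$-column. In the column of a node of type $i$, its only possibly nonzero entry is $-\varepsilon c_i(g(\lambda_i)-g(\lambda_n))/m$, in row $\mathsf s$. Hence all other rows vanish, and the $(\mathsf s,\mathsf o)$ entry is $\varepsilon\sigma(g)$. Thus

$$\|g(L)-g(\tilde L)\|^2=\varepsilon^2\Big(\sigma(g)^2+\frac1m\sum_{i<n}c_i^2\big(g(\lambda_i)-g(\lambda_n)\big)^2\Big).$$

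Use this formula for $g=\psi$ and $g=e_t$. Each function $(e^{-t\lambda_i}-e^{-t\lambda_n})/w(t)$ is bounded, so letting $m\to\infty$ proves (14).

By (14), the map $\phi_\sigma\mapsto\sigma(\psi)$ is a well-defined linear functional of norm at most $\Lambda$ on a subspace of $C_0((0,\infty))$. The Hahn–Banach and Riesz theorems represent it by a measure $\nu_0$ of total variation at most $\Lambda$. Put $d\nu=d\nu_0/w$. The choice $\sigma=\delta_\lambda-\delta_{\lambda'}$ gives (5), and

$$\int w\,d|\nu|\le\Lambda\le\Lambda_w^{\rm dir}(\psi).$$

The measure is unique because $\psi(\lambda)-\psi(\lambda+1)$ is the Laplace transform of $(1-e^{-t})\,d\nu(t)$.

*Sufficiency.* Assume (5), and take a pair with $d_w<\infty$. Diagonalization gives finitely many matrices $\Sigma_\lambda$, with $\lambda\ge0$ and $\sum_\lambda\Sigma_\lambda=0$, such that

$$Jg(L)-g(\tilde L)J=\sum_\lambda g(\lambda)\Sigma_\lambda\qquad\text{for all }g.$$

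If $\Sigma_0\ne0$, then $\eta(t)\to\|\Sigma_0\|>0$ as $t\to\infty$, so $\inf_{t\ge1}w(t)>0$. Together with (13), this makes $\min\{t,1\}$ integrable against $|\nu|$. Dominated convergence and continuity of $\psi$ then extend (5) to $\lambda=0$.

In every case, (5) with $\lambda'=1$ thus holds at all $\lambda$ with $\Sigma_\lambda\ne0$. Therefore

$$J\psi(L)-\psi(\tilde L)J=\int\big(Je^{-tL}-e^{-t\tilde L}J\big)\,d\nu(t).$$

This gives $\Lambda_w^{\rm dir}(\psi)\le\int w\,d|\nu|$. ∎

## E Proofs of Corollaries 4.5 and 4.6

Let $(T,Y)$ be tame, and let $x_1<x_2<\cdots$ be the distinct eigenvalues of $T$. Summation by parts gives

$$[\psi(T),Y]=-\sum_i\big(\psi(x_{i+1})-\psi(x_i)\big)[P_{x_i},Y].\tag{15}$$

Here $\|[P_{x_i},Y]\|\le w(1/x)$ for every $x\in(x_i,x_{i+1})$.

*Proof of Corollary 4.5.* (a) Equation (15) gives $\Lambda^{\rm cut}\le\int w(1/\lambda)|\psi'(\lambda)|\,d\lambda$. Equations (2) and (4) bound $\mathrm{Loc}_w(\psi)$ by a constant times the stated supremum. Now apply Lemma C.1.

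(b) In a list of length $N$ there are at most $2^j$ blocks of depth $j$. Those that are not singletons have size at most $\lceil N2^{-j}\rceil\le2N2^{-j}$. A standard deviation is at most half the range of the values. Depth $j$ therefore contributes at most $N2^{-j}v_\psi(2^j)$ to the dispersion, which proves the upper bound.

For the lower bound, take the list $a_1,b_1,\dots,a_{2^j},b_{2^j}$ and put $z_i=|\psi(b_i)-\psi(a_i)|$. A block $I$ of depth at most $j$ consists of some number $r$ of complete pairs. Summing over those pairs,

$$|I|\operatorname{sd}_I\ge\Big(r\sum z_i^2\Big)^{1/2}\ge\sum z_i.$$

Sum over all blocks of depths $0,\dots,j$, divide by $N=2^{j+1}$, and take the supremum. ∎

*Proof of Corollary 4.6.* Here $\inf_te^{t\lambda}w(t)=(e\lambda/\alpha)^\alpha$, so $\mathrm{Tail}_w(\psi)\asymp\sup_km_k$. By Theorem 4.3 and Proposition B.2, it remains to estimate $\Lambda^{\rm cut}$.

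For the upper bound, let $(T,Y)$ be tame. Letting $x\to0$ shows that $Y$ commutes with the kernel projection, so the kernel contributes nothing. By (15), each diagonal block satisfies

$$\|[\psi(T),Q_kYQ_k]\|\le2^\alpha\,\mathrm{Loc}_w(\psi).$$

The operators $Y_k=Q_kYP_{[2^{k+1},\infty)}$ have norm at most $2^{\alpha(k+1)}$. Hence

$$\|[\psi(T),Y_k]\|\le2^{1+\alpha}\sum_{j\ge0}2^{-\alpha j}m_{k+j}.$$

These commutators have mutually orthogonal ranges. By Young's inequality, their sum has norm $\lesssim\|(m_k)\|_{\ell^2}$. The lower triangular part is treated by taking adjoints. Thus $\Lambda^{\rm cut}\lesssim\mathrm{Loc}_w(\psi)+\|(m_k)\|_{\ell^2}$.

For the lower bound we may assume $\mathrm{Tail}_w(\psi)<\infty$, so that $\psi$ vanishes at infinity. Choose $x_k\in[2^k,2^{k+1})$ for $|k|\le n$, and choose $b>2^{n+1}$. Let $T=\operatorname{diag}(x_{-n},\dots,x_n,b)$. Let the only nonzero entries of $Y$ be $2^{\alpha k}$, in the row of $x_k$ and the last column. Then

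$$\|[P_x,Y]\|^2\le\sum_{2^k\le x}4^{\alpha k}\lesssim x^{2\alpha}.$$

It follows that

$$\Big(\sum_{|k|\le n}4^{\alpha k}|\psi(x_k)-\psi(b)|^2\Big)^{1/2}=\|[\psi(T),Y]\|\lesssim\Lambda^{\rm cut}.$$

Let $b\to\infty$, then take suprema over the $x_k$ and over $n$. ∎

## F Proof of Theorem 4.7

Let $\delta=\max_iE(\psi_i)$ in the relevant setting. Let $\tilde F^\ell$ be the features on $\tilde G$, starting from $\tilde F^0=JF$. Put $\beta=\|F\|+B/(CW-1)$. The recursion $\|F^\ell\|\le CW\|F^{\ell-1}\|+B$ gives $\|F^\ell\|\le(CW)^\ell\beta$. In the bidirectional setting the same bound holds for $\tilde F^\ell$, since $\|J\|\le1$.

In the monodirectional setting, put $\epsilon_\ell=\|JF^\ell-\tilde F^\ell\|$, so that $\epsilon_0=0$. Move $J$ through $\rho$ and use the Lipschitz property. The biases cancel, leaving

$$\epsilon_\ell\le CW\epsilon_{\ell-1}+W\delta(CW)^{\ell-1}\beta.\tag{16}$$

In the bidirectional setting, put $\epsilon_\ell=\|F^\ell-\tilde J\tilde F^\ell\|$. The first summand of $E^\leftrightarrow$ gives $\epsilon_1\le W\delta\beta$. By (11), $\|\psi_i(L)\tilde J-\tilde J\psi_i(\tilde L)\|\le\delta$, so (16) holds for $\ell\ge2$.

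In both cases $\epsilon_K\le M\delta$, and Theorem 4.3 bounds $\delta$.

For the converse, take the ReLU network

$$x\mapsto\big(\rho(\psi_i(L)x),\ \rho(-\psi_i(L)x)\big).$$

The difference of its two channels is $\psi_i(L)x$. Its transfer error at $x$ is therefore at least $2^{-1/2}$ times that of the filter. The lower bounds in Appendix C use only identity intertwiners and, in the bidirectional case, the two-node collapse. These satisfy the hypotheses of Theorem 4.7 and have $J\tilde J=Id$. The lower bounds thus pass to this network. ∎
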